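# A SHORT PROOF OF OPTIMAL CLASSIFICATION BY SINGLE-LINKAGE CLUSTERING IN PIECEWISE AFFINE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferrari-Trecate and Muselli (2003) showed that, for small bounded noise, single-linkage clustering of local least squares estimates recovers the submodels of a piecewise affine map, and that a cardinality test removes the outliers. We give a short, self-contained proof of their theorem. It rests on one observation: two estimates end in the same cluster exactly when they would coincide without noise. The proof also shows that each cluster of outliers lies inside a single local dataset. This establishes a multiplicity bound that the original argument takes for granted.

**Keywords:** Piecewise affine regression, hybrid system identification, single linkage, outliers.

## 1. INTRODUCTION

This paper concerns the classification of noisy samples of a Piece-Wise Affine (PWA) map. Let the polyhedra $\bar{\mathcal X}_1,\dots,\bar{\mathcal X}_{\bar s}$ partition a bounded polyhedron $\mathbb X\subset\mathbb R^n$, and let

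$$f(x)=[\,x^T\ 1\,]\,\bar\theta_q\quad\text{for } x\in\bar{\mathcal X}_q, \tag{1}$$

where the Parameter Vectors (PVs) $\bar\theta_q\in\mathbb R^{n+1}$ are pairwise distinct. At given points $x(1),\dots,x(N)\in\mathbb X$ one observes

$$y(k)=f(x(k))+\eta(k). \tag{2}$$

We write $\eta\in\mathbb R^N$ for the vector of noise samples. The number $\bar s$, the PVs and the regions are unknown. The classification problem is to find $\bar s$ and to group the datapoints according to the submodel $(\bar\theta_q,\bar{\mathcal X}_q)$ that produced them.

In (Ferrari-Trecate *et al.*, 2003), an affine model is fitted around each datapoint and the resulting coefficients are clustered by a variant of K-means, which needs $\bar s$ as an input. Conditions for the success of that method are studied in (Ferrari-Trecate and Schinkel, 2003). In (Ferrari-Trecate and Muselli, 2003), hereafter FM, K-means is replaced by single linkage. The main theorem of FM states that the submodels are then recovered, without knowledge of $\bar s$, if the noise is small. We know of no proof of this theorem other than the original one.

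Single linkage has also been studied on its own. Its ability to recover well separated groups is standard, see (Balcan *et al.*, 2008; Ackerman and Dasgupta, 2014). Its stability under perturbations is analyzed in (Carlsson and Mémoli, 2010), and our comparison of noisy with noiseless data is an elementary instance of that idea. Random outliers are treated in (Arias-Castro, 2011; Klutchnikoff *et al.*, 2022). No result of these papers is used below.

We prove the theorem of FM by identifying all the clusters in advance, those made of outliers included. Section 2 recalls the regression method and Section 3 gives the proof. Section 4 illustrates the result and shows that the multiplicity bound used in FM is not automatic.

## 2. THE PWA REGRESSION ALGORITHM

The method and the terminology are those of FM. We represent datasets and clusters as subsets of $\{1,\dots,N\}$. Repeated vectors are thus counted with multiplicity, as they are in FM.

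**1. Local regression.** Fix an integer $c>n+1$. The Local Dataset (LD) $\mathcal C_j$ consists of $j$ and the indices of the $c-1$ nearest neighbors of $x(j)$. It is chosen from the regressors alone. We only need that $j\in\mathcal C_j$ and $\mathrm{card}(\mathcal C_j)=c$. With $\varphi(k)=[\,x(k)^T\ 1\,]^T$, the Local Parameter Vector (LPV) is the least squares estimate

$$\theta_j(\eta)=M_j^{-1}\sum_{k\in\mathcal C_j}\varphi(k)\,y(k),\qquad M_j=\sum_{k\in\mathcal C_j}\varphi(k)\varphi(k)^T. \tag{3}$$

As in FM, this definition presupposes that $M_j$ is invertible.

Let $\bar{\mathcal D}_q$ be the set of those $j$ for which $x(k)\in\bar{\mathcal X}_q$ for all $k\in\mathcal C_j$. An index lying in some $\bar{\mathcal D}_q$ is called *pure*, and so is its LPV. The others are called *mixed*, or *outliers*.

Two facts can be read off (3).

- **(a)** If $j\in\bar{\mathcal D}_q$, then $\theta_j(0)=\bar\theta_q$. To see this, substitute $y(k)=\varphi(k)^T\bar\theta_q$.
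- **(b)** The map $\theta_j$ is affine in $\eta$, and varying $\eta(k)$ alone moves $\theta_j$ if and only if $k\in\mathcal C_j$. Indeed $M_j^{-1}\varphi(k)\ne0$, because the last entry of $\varphi(k)$ is $1$.

**2. Clustering.** The indices are partitioned according to the distances between their LPVs. The desired outcome is the following.

*Definition 1.* A cluster is of *type I* if it equals one of the sets $\bar{\mathcal D}_q$, and of *type II* if all its elements are mixed. The clusters of a partition are *optimal* if each of them is of one of these two types.

**3. Estimation of the submodels.** Each retained cluster supplies the datapoints from which one PV and one region are estimated. Suppose that the clusters are optimal and that exactly those of type I are retained. Then their number is $\bar s$, and no retained datapoint is misclassified.

## 3. SINGLE-LINKAGE CLUSTERING

Step 2 is carried out by the following procedure (Duda and Hart, 1973), which depends on a threshold $\ell>0$. The distance between two clusters $\mathcal D$ and $\mathcal D'$ is the least value of $\|\theta_i(\eta)-\theta_j(\eta)\|$ over $i\in\mathcal D$ and $j\in\mathcal D'$.

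*Algorithm 1.*

1. Start from the clusters $\{1\},\dots,\{N\}$.
2. As long as two clusters are at distance less than $\ell$, merge a closest pair.

**Discrimination rule:** Accept a cluster if and only if it has more than $c$ elements.

We now state the hypothesis of FM on the outliers, followed by their theorem.

*Assumption 1.* For each sufficiently small $\beta>0$ there is $\ell_{mix}(\beta)>0$ such that, whenever $\|\eta\|_\infty<\beta$ and $j$ is mixed,

$$\|\theta_i(\eta)-\theta_j(\eta)\|>\ell_{mix}(\beta)\quad\text{if $i$ is pure,} \tag{4}$$

$$\|\theta_i(\eta)-\theta_j(\eta)\|>\ell_{mix}(\beta)\quad\text{if $i$ is mixed and }\theta_i(\eta)\neq\theta_j(\eta). \tag{5}$$

In addition, $\ell_{mix}(\beta)\to\bar\ell_{mix}>0$ as $\beta\to0$.

*Theorem 1* (Ferrari-Trecate and Muselli, 2003). Let Assumption 1 hold and let $\mathrm{card}(\bar{\mathcal D}_q)>c$ for every $q$. Then there are $\beta>0$ and $\ell>0$ such that, for every noise with $\|\eta\|_\infty<\beta$,

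1. Algorithm 1 returns optimal clusters;
2. the discrimination rule accepts the type-I clusters and no others.

*Proof.* Write $i\sim j$ if $\theta_i(0)=\theta_j(0)$. Fix $\ell>0$ smaller than $\bar\ell_{mix}$ and than every nonzero distance $\|\theta_i(0)-\theta_j(0)\|$. The finitely many LPVs are continuous in $\eta$. Hence, for $\beta$ small enough, we have $\ell<\ell_{mix}(\beta)$ and, whenever $\|\eta\|_\infty<\beta$,

$$\|\theta_i(\eta)-\theta_j(\eta)\|<\ell\iff i\sim j. \tag{6}$$

So Algorithm 1 merges only within a class of $\sim$, and it cannot stop while a class is still split. It therefore returns the classes.

By (4) and (6), no class contains both a pure and a mixed index. By (a), and since the PVs are distinct, the pure classes are the sets $\bar{\mathcal D}_q$. This proves point 1.

Now let $j$ be mixed and $i\sim j$, so that $i$ is mixed too. By (5) and (6),

$$\theta_i(\eta)=\theta_j(\eta) \tag{7}$$

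whenever $\|\eta\|_\infty<\beta$. Since $i\in\mathcal C_i$, varying $\eta(i)$ alone moves $\theta_i$. By (7) it moves $\theta_j$ as well, so $i\in\mathcal C_j$ by (b). Thus the class of $j$ lies in $\mathcal C_j$, has at most $c$ elements, and is rejected. The sets $\bar{\mathcal D}_q$ are accepted by hypothesis. This proves point 2. □

We add three comments, none of which is needed for the proof.

First, the constants can be made explicit. Let $\Delta$ be the least nonzero distance between noiseless LPVs ($\Delta=\infty$ if there is none), and let $K=\max_j\sum_{k\in\mathcal C_j}\|M_j^{-1}\varphi(k)\|$. By (3), noise with $\|\eta\|_\infty<\beta$ displaces each LPV by less than $K\beta$. The triangle inequality then gives (6), without Assumption 1, whenever

$$2K\beta\le\ell\le\Delta-2K\beta. \tag{8}$$

The classes depend on neither $\beta$ nor $\ell$. Under the hypotheses of Theorem 1, its conclusions therefore hold throughout the range (8), which is nonempty for $\beta\le\Delta/(4K)$. This quantifies the observation in FM that a whole interval of thresholds works.

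Second, one obtains the exact condition for success. Given $\mathrm{card}(\bar{\mathcal D}_q)>c$ for all $q$, the conclusion of Theorem 1 holds if and only if every class containing a mixed index has at most $c$ elements. For sufficiency, such a class cannot contain a pure index, since by (a) it would then contain a whole set $\bar{\mathcal D}_q$. So the classes satisfy points 1 and 2, and the algorithm returns them in the range (8). For necessity, take $\eta=0$. Equal LPVs end in the same cluster for every $\ell>0$, so a larger class would put an outlier in an accepted cluster.

Third, FM leave the quantifier on the noise implicit. Their $\ell_{mix}$ depends on $\beta$ only, so we have read (4) and (5) as valid for all noise bounded by $\beta$. By continuity, this holds for small $\beta$ with a constant $\ell_{mix}$ provided that, at $\eta=0$, no mixed LPV is a PV and mixed LPVs with different LDs are different.

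One could instead assume (4) and (5) for just one noise vector at each level $\beta$. For that vector our proof is unchanged up to and including (7). It gives point 1 and shows that each type-II cluster consists of copies of one LPV. FM finish from here by asserting that no LPV occurs more than $c$ times. If that assertion is granted, point 2 follows at once in our proof too. Without it, point 2 is false under this reading, as the next section shows.

## 4. EXAMPLE

Let $n=1$, $c=3$, $\mathbb X=[-31,31]$ and

$$f(x)=\begin{cases}-3x-32&\text{if } x<-9.5,\\ 1&\text{if } |x|\le 9.5,\\ 3x-32+a&\text{if } x>9.5,\end{cases} \tag{9}$$

where $a$ is a parameter. Take the 24 regressors $m-1,\ m,\ m+1$ with $m\in\{\pm3,\pm10,\pm20,\pm30\}$. Points of different triples are at least $4$ apart, so the LD of each point is its own triple. Each $\bar{\mathcal D}_q$ has six elements, and the mixed indices are those of the triples centered at $\pm10$.

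Let $a=3$. The noiseless outputs on the left mixed triple are $(1,-2,1)$, which gives the LPV $[\,0\ \ 0\,]^T$. On the right one they are $(1,1,4)$, which gives $[\,1.5\ \ {-13}\,]^T$. These vectors differ from each other and from the PVs, so Assumption 1 holds. For $\beta$ and $\ell$ as in (8), the algorithm returns three accepted clusters of size six and two rejected clusters of size three.

*Remark 1.* Let instead $a=0$ and $\eta=0$. Both mixed triples now have outputs $(1,-2,1)$, so the zero vector occurs $2c=6$ times as a mixed LPV. For this one noise vector, (4) holds with $\ell_{mix}=1/2$ and (5) is vacuous. Yet, for every $\ell>0$, the six outliers end in one cluster, which is accepted. The bound $c$ on multiplicities therefore does not follow from the construction of the LDs alone. There is no conflict with Theorem 1: a small perturbation of the output at $x=10$ makes two mixed LPVs distinct and arbitrarily close, so Assumption 1 fails.

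## 5. DISCUSSION AND CONCLUDING REMARKS

The proof in FM encloses the pure LPVs in balls, using a lemma whose proof is referred to (Ferrari-Trecate and Schinkel, 2003). It then selects one noise bound for the case without outliers and a second for the general case. It concludes from the monotonicity of the merging distances and the asserted bound on multiplicities. We have kept two of its ideas: pure LPVs approach the PVs as the noise vanishes, and (5) forces the outliers in a cluster to coincide.

The simplification comes from comparing every LPV, pure or mixed, with its own noiseless value. The single equivalence (6) then replaces the balls, the two-stage choice of the noise bound and any reference to the order of the merges. The multiplicity bound, which Remark 1 shows to need an argument, becomes the inclusion of a class in an LD.

Finally, the proof uses only that the distance between two clusters lies between the least and the greatest distance from a member of one to a member of the other. Theorem 1 therefore also holds for complete and average linkage.
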